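\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\BE}{\mathsf{E}}
\newcommand{\BP}{\mathsf{P}}
\newcommand{\tP}{\widetilde{\mathsf{P}}}
\newcommand{\tF}{\widetilde F}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}

\title{Condescension on Networks:\\ How Society Can Learn the Wrong State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
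\maketitle

\begin{abstract}
Mild condescension is known to improve social learning when agents observe
all their predecessors. We study other observation networks, with two
equally likely states and symmetric, continuous, tail-regular signals. For
each perceived signal distribution we construct a network on which
well-specified agents learn, but on which the share of correct actions tends
to zero almost surely whenever the true tail exponent differs from the
perceived one. On transitive networks with expanding observations, a drift
condition preserves learning in probability. For beta signals it holds when
the perceived exponent exceeds the true one by at most one half.
\end{abstract}

\section{Introduction}

To learn from other people's choices, one needs a view of how well informed
they are. \citet{ABMPT}, henceforth ABMPT, study agents whose view is
mistaken. In their model a private posterior falls below $q$ with
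probability of order $q^{\alpha}$, but each agent believes that the exponent
of her peers is $\ta$. She is \emph{condescending} if $\ta>\alpha$. When
everyone observes all earlier actions, mild condescension, meaning
$0<\ta-\alpha<1$, makes the expected number of mistakes finite. Agents with
$\ta<\alpha$ may herd on the wrong action, and agents with
$\ta\ge\alpha+1$ never settle.

We ask whether mild condescension remains benign when agents see only some
of their predecessors. Well-specified agents with these signals learn on
every network with expanding observations, a minimal connectivity condition
\citep{ADLO}. One might expect slightly condescending agents to inherit this
guarantee, since they seem to err on the side of caution.

Our main result is that the guarantee can be fully reversed. Take a uniform
prior and signals as in ABMPT. For every perceived distribution there is a
deterministic network with expanding observations on which, for \emph{every}
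true distribution with $\alpha\ne\ta$, the share of correct actions tends to
zero almost surely. This happens in both states and however small the error
is. On the same network the share tends to one whenever $\alpha=\ta$.

We obtain this from a more general statement. Subject to a topological
condition and a restriction at two points, one can prescribe the true
exponents at which society learns and those at which it settles on the wrong
action. In particular, a network can make mild condescension ruinous while
making both excessive condescension and mild anti-condescension harmless.

The failure comes from observing people without seeing what they saw. A large
group with a given rate of dissent may be confident and right, or still more
confident and wrong. A well-specified observer can separate the two cases by
measuring the rate precisely, and a slightly misspecified one can be led to
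exchange them. The ambiguity is absent from \emph{transitive} networks, where
each agent sees everything that her neighbors saw. We give a drift condition
under which learning in probability holds on all transitive networks with
expanding observations, and verify it for beta signals with
$0\le\ta-\alpha\le1/2$.

\paragraph{Related Literature.}
The sequential model is due to \citet{Banerjee} and \citet{BHW}, and
unbounded signals to \citet{SS}. We combine the misspecification of ABMPT
with the networks of \citet{ADLO}.

The closest fragility results are those of \citet{FII20,FII23}. In the first
of these papers, an arbitrarily small misperception of others' tastes can
make long-run beliefs independent of a continuous state. The second gives
general convergence criteria, and shows that small misspecifications can
cause extreme failures in sequential learning. By contrast, \citet{BH} prove
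robustness in a setting where actions remain uniformly informative. Our
failure needs only two states and common preferences. It also goes beyond
state independence: the long-run action is almost surely the opposite of the
state, under a bias that is beneficial on the complete network. \citet{DH}
study mislearning on networks by naive agents, who neglect the correlation
among their observations. Our agents account for this correlation, and are
wrong only about the signal distribution.

The role of identification in our argument is related to \citet{ACY} and
\citet{JMM}, where a learner is unsure how to interpret a long-run frequency.
\citet{Huang} shows that relative tail thickness governs what actions reveal
about the informativeness of signals.

Several of our tools are borrowed. Misspecified posteriors concentrate on
minimizers of Kullback--Leibler divergence \citep{Berk}. \citet{ER} show that
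a shared predecessor can receive negative weight in rational inference, an
effect we use in Lemma~\ref{lem:neg}. \citet{HJMR} use Bayesian agents as
logical gates. The passage from pairs of points to all points by majority
votes is the interpolation argument of \citet{BP}. Our positive result
combines the power supermartingales of \citet{FII23} with an improvement
argument in the manner of \citet{ADLO}.

\section{Model}

\subsection{Signals and Condescension}

The state $\theta\in\{\ell,h\}$ is uniformly distributed. We identify $\ell$
with $-1$ and $h$ with $+1$, and write $\BP_\theta$ for probability
conditional on the state. Agents $n=1,2,\ldots$ choose actions
$a_n\in\{\ell,h\}$ in turn, each wishing to match the state. Agent $n$ has a
private posterior $q_n$, the probability of $h$ given her signal alone. Given
$\theta$, these posteriors are i.i.d.\ with distribution function $F_\theta$.
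With $F=(F_\ell+F_h)/2$, Bayes' rule gives $\dd F_h=2q\,\dd F$ and
$\dd F_\ell=2(1-q)\,\dd F$.

Agents read their own signals correctly. They commonly believe that the
posteriors of others come from a signal with distribution functions
$\tF_\ell,\tF_h$ and average $\tF$. We maintain the assumptions of ABMPT
throughout.

\begin{assumption}\label{as}
The functions $F_\ell,F_h$ are continuous and symmetric, in the sense that
$F_\ell(q)+F_h(1-q)=1$. They are tail-regular: $F(q)=\Theta(q^\alpha)$ as
$q\to0$, for some exponent $\alpha>0$. The same holds for
$\tF_\ell,\tF_h$, with exponent $\ta>0$.
\end{assumption}

The leading example is the \emph{beta signal} with exponent $\alpha$, for
which $F$ has density proportional to $(q(1-q))^{\alpha-1}$.

\subsection{Networks}

A \emph{network} is a deterministic, commonly known sequence of sets
$B_n\subseteq\{1,\ldots,n-1\}$. Agent $n$ observes the action of each agent
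in $B_n$. The network has \emph{expanding observations} if
$\max B_n\to\infty$, where $\max\emptyset=0$. It is \emph{transitive} if
$k\in B_n$ implies $B_k\subseteq B_n$. ABMPT study the complete network,
which has both properties.

Behavior is defined recursively. Let $\tP$ be the \emph{perceived} law, under
which posteriors are drawn from $\tF_\theta$ and agents use the following
rule. Agent $n$ computes her \emph{social log-likelihood ratio}
\[
 \tilde r_n=\log\frac{\tP_h\big((a_k)_{k\in B_n}\big)}
                      {\tP_\ell\big((a_k)_{k\in B_n}\big)}
\]
and chooses $h$ if and only if $q_n\ge1/(1+\ee^{\tilde r_n})$. Ties have
probability zero. Every finite action profile has positive perceived
probability in both states, so $\tilde r_n$ is finite. Under the true law
$\BP$, agents use the same rule and posteriors are drawn from $F_\theta$.

\subsection{Learning and Mislearning}

\begin{definition}
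Society \emph{learns} if the share $\frac1n\#\{k\le n:a_k=\theta\}$ tends to
one $\BP$-almost surely. It \emph{mislearns} if this share tends to zero
$\BP$-almost surely. There is \emph{learning in probability} if
$\BP(a_n=\theta)\to1$.
\end{definition}

Learning in probability implies that the expected share tends to one, and so
excludes mislearning.

\subsection{The Well-Specified Case}

By Theorem~2 of \citet{ADLO}, well-specified agents with unbounded private
beliefs learn in probability on every network with expanding observations.
Tail-regular signals are unbounded. Hence on every network in the theorems
below, agents who knew the true $F$ would learn in probability.

\section{Results}

\begin{theorem}\label{thm:main}
For every $\tF$ there is a network with expanding observations such that, for
every $F$, society learns if $\alpha=\ta$ and mislearns if $\alpha\ne\ta$.
\end{theorem}

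The network is chosen before $F$. Thus, on one fixed network, true
distributions arbitrarily close to the perceived one drive average welfare to
the lowest possible level. Agents would do better by tossing coins.

Theorem~\ref{thm:main} is the case $\cL=\{\ta\}$,
$\cM=(0,\infty)\setminus\{\ta\}$ of the next result.

\begin{theorem}\label{thm:any}
Fix $\tF$. Let $\cL,\cM\subseteq(0,\infty)$ be disjoint, each a countable
union of compact sets, with $\ta\notin\cM$ and $\ta+1\notin\cL$. There is a
network with expanding observations such that, for every $F$, society learns
if $\alpha\in\cL$ and mislearns if $\alpha\in\cM$.
\end{theorem}

For example, let $\cM=(\ta-1,\ta)\cap(0,\infty)$ and let $\cL$ consist of all
other exponents except $\ta+1$. Then mildly condescending agents mislearn,
while overly condescending agents learn, as do anti-condescending agents with
$\alpha\ne\ta+1$. This inverts the classification of ABMPT. Taking
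$\cM=\emptyset$ gives instead a network on which society learns at every
exponent other than $\ta+1$.

The restriction $\ta\notin\cM$ is necessary, because $F$ may equal $\tF$. The
restriction $\ta+1\notin\cL$ comes from our construction, and we do not claim
that it is necessary.

Mislearning allows a vanishing share of correct actions. For condescending
agents, infinitely many such exceptions are unavoidable.

\begin{proposition}\label{prop:noherd}
If $\ta\ge\alpha$, then on every network with expanding observations
infinitely many agents choose correctly, almost surely.
\end{proposition}

We turn to transitive networks. Suppose an agent is known to have social
log-likelihood ratio $r$, and let $x=1/(1+\ee^r)$. In state $h$, the true
expectation of the perceived evidence in her action is
\[
 D(r)=F_h(x)\log\frac{\tF_h(x)}{\tF_\ell(x)}
      +\big(1-F_h(x)\big)\log\frac{1-\tF_h(x)}{1-\tF_\ell(x)} .
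\]

\begin{theorem}\label{thm:trans}
\begin{enumerate}[label=(\roman*)]
\item If $D(r)>0$ for all $r$, then $\ta-\alpha\in[0,1)$, and there is
learning in probability on every transitive network with expanding
observations.
\item If $\ta-\alpha\notin[0,1)$, then learning in probability fails on some
transitive network with expanding observations.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:beta}
If $F$ and $\tF$ are beta signals and $0\le\ta-\alpha\le1/2$, then $D(r)>0$
for all $r$.
\end{proposition}

So for beta signals with $0<\ta-\alpha\le1/2$, the same agents make finitely
many mistakes in expectation on the complete network, learn in probability on
every transitive network with expanding observations, and mislearn on the
network of Theorem~\ref{thm:main}.

\section{Dynamics}

This section explains the mechanism informally. The proofs are in the
appendix.

\subsection{Dissent and Rounding}

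Consider a very large group whose members share a large social log-likelihood
ratio $r>0$. A member \emph{dissents} if she chooses $\ell$. The true rate of
dissent is of order $\ee^{-(\alpha+1)r}$ if the group is right and
$\ee^{-\alpha r}$ if it is wrong. An observer expects $\ee^{-(\ta+1)r}$ and
$\ee^{-\ta r}$, and comes to believe the prediction that is closest in
Kullback--Leibler divergence.

For rare events this divergence is lopsided. If the true rate is $p$, a
prediction $f\ll p$ costs about $p\log(p/f)$, while a prediction $f\gg p$
costs about $f$. On our exponential scale the second cost is far greater. The
observer therefore \emph{rounds the true exponent up} to the next exponent
that she can explain, if there is one.

Suppose she knows $r$. She then classifies a wrong group correctly if
$\alpha\le\ta$, and a right group correctly if $\alpha+1>\ta$. Together these
conditions give the range $\ta-\alpha\in[0,1)$ in which ABMPT obtain
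asymptotic learning.

\subsection{Hidden Confidence}

Now let the group take its belief from a committee that the observer does not
see. Every possible committee profile supplies her with further explanations.
Their prior probabilities do not matter once the group is large enough.

For instance, let $\ta=2$ and $\alpha=1.9$, and suppose the group is right.
The true exponent is $2.9r$, which an observer who knows $r$ rounds to $3r$.
Suppose she also thinks it possible that the group's log-likelihood ratio is
$1.48r$. A wrong group of that confidence would have perceived exponent
$2.96r$. This is the better fit, so she becomes nearly certain that the group
is wrong.

\subsection{From One Exponent to All}

Any given committee misleads only at some exponents. We show that for any
\emph{two} combinations of exponent and state, some finite network ends in an
agent who behaves as prescribed in both. Her perceived reliability can be set
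to any large value. An agent who observes three such agents of equal
perceived reliability follows their majority, and repeated majority votes
extend the prescription from pairs to compact sets.

Finally, we chain these finite networks so that they cover more and more
exponents. The last agent of each is observed by all of the next, and by a
large audience that accounts for most of the population.

\section{Conclusion}

Tail exponents determine asymptotic learning on the complete network, but the
way in which they do so does not extend to all networks. When agents must
guess what their neighbors knew, an arbitrarily small error in the exponent
can send almost everyone to the wrong action.

Our networks are very large and are tailored to $\tF$. We do not know whether
one network serves for all perceived distributions, or whether condescending
agents can mislearn with neighborhoods of bounded size. We have not shown
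that $\BP(a_n=\theta)$ can tend to zero along all agents, rather than along a
set of density one. For transitive networks, Theorem~\ref{thm:trans} leaves
open the case in which $\ta-\alpha\in[0,1)$ but $D$ is not everywhere
positive.

\begin{thebibliography}{99}
\bibitem[Acemoglu et~al.(2016)]{ACY}
D.~Acemoglu, V.~Chernozhukov and M.~Yildiz. Fragility of asymptotic agreement
under Bayesian learning. \emph{Theoretical Economics} 11, 2016.
\bibitem[Acemoglu et~al.(2011)]{ADLO}
D.~Acemoglu, M.~Dahleh, I.~Lobel and A.~Ozdaglar. Bayesian learning in social
networks. \emph{Review of Economic Studies} 78, 2011.
\bibitem[Arieli et~al.(2023)]{ABMPT}
I.~Arieli, Y.~Babichenko, S.~M\"uller, F.~Pourbabaee and O.~Tamuz. The
hazards and benefits of condescension in social learning. arXiv:2301.11237,
2023.
\bibitem[Baker and Pixley(1975)]{BP}
K.~Baker and A.~Pixley. Polynomial interpolation and the Chinese remainder
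theorem for algebraic systems. \emph{Mathematische Zeitschrift} 143, 1975.
\bibitem[Banerjee(1992)]{Banerjee}
A.~Banerjee. A simple model of herd behavior. \emph{Quarterly Journal of
Economics} 107, 1992.
\bibitem[Berk(1966)]{Berk}
R.~Berk. Limiting behavior of posterior distributions when the model is
incorrect. \emph{Annals of Mathematical Statistics} 37, 1966.
\bibitem[Bikhchandani et~al.(1992)]{BHW}
S.~Bikhchandani, D.~Hirshleifer and I.~Welch. A theory of fads, fashion,
custom, and cultural change as informational cascades. \emph{Journal of
Political Economy} 100, 1992.
\bibitem[Bohren and Hauser(2021)]{BH}
J.~A. Bohren and D.~Hauser. Learning with heterogeneous misspecified models:
Characterization and robustness. \emph{Econometrica} 89, 2021.
\bibitem[Dasaratha and He(2020)]{DH}
K.~Dasaratha and K.~He. Network structure and naive sequential learning.
\emph{Theoretical Economics} 15, 2020.
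\bibitem[Eyster and Rabin(2014)]{ER}
E.~Eyster and M.~Rabin. Extensive imitation is irrational and harmful.
\emph{Quarterly Journal of Economics} 129, 2014.
\bibitem[Frick et~al.(2020)]{FII20}
M.~Frick, R.~Iijima and Y.~Ishii. Misinterpreting others and the fragility of
social learning. \emph{Econometrica} 88, 2020.
\bibitem[Frick et~al.(2023)]{FII23}
M.~Frick, R.~Iijima and Y.~Ishii. Belief convergence under misspecified
learning: A martingale approach. \emph{Review of Economic Studies} 90, 2023.
\bibitem[H\k{a}z\l{}a et~al.(2021)]{HJMR}
J.~H\k{a}z\l{}a, A.~Jadbabaie, E.~Mossel and M.~A. Rahimian. Bayesian
decision making in groups is hard. \emph{Operations Research} 69, 2021.
\bibitem[Huang(2024)]{Huang}
W.~Huang. Learning about informativeness. arXiv:2406.05299, 2024.
\bibitem[Jackson et~al.(2026)]{JMM}
M.~O. Jackson, S.~Malladi and D.~McAdams. The fragility of social learning
with noisy messages. arXiv:2608.18283, 2026.
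\bibitem[Smith and S{\o}rensen(2000)]{SS}
L.~Smith and P.~S{\o}rensen. Pathological outcomes of observational learning.
\emph{Econometrica} 68, 2000.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

The perceived distribution $\tF$ is fixed throughout. For $r\ge0$ put
\[
 d_+(r)=F_h\Big(\frac1{1+\ee^r}\Big),\qquad
 d_-(r)=F_\ell\Big(\frac1{1+\ee^r}\Big),
\]
and define $\tilde d_\pm$ likewise. An agent with social log-likelihood ratio
$r\ne0$ \emph{dissents} if her action differs from $\sign r$. By symmetry,
she does so with probability $d_+(|r|)$ if $\sign r=\theta$ and $d_-(|r|)$
otherwise. Note that $0<d_+(r)<d_-(r)\le1-d_+(0)$.

Call $F$ \emph{$(\alpha,C)$-regular} if for all $r\ge0$
\begin{equation}\label{eq:reg}
 C^{-1}\le\ee^{(\alpha+1)r}d_+(r)\le C,\qquad
 C^{-1}\le\ee^{\alpha r}d_-(r)\le C .
\end{equation}
Lemma~4 of ABMPT states that $F(q)=\Theta(q^\alpha)$ implies
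$F_\ell(q)=\Theta(q^\alpha)$ and $F_h(q)=\Theta(q^{\alpha+1})$. So every $F$
with exponent $\alpha$ is $(\alpha,C)$-regular for some $C$, and similarly
for $\tF$. Consequently, the perceived log-likelihood ratio of the action of
an agent known to hold $r$ is, as $|r|\to\infty$,
\begin{equation}\label{eq:weight}
\begin{aligned}
 \sign(r)\log\frac{1-\tilde d_+(|r|)}{1-\tilde d_-(|r|)}
   &=\sign(r)\,\Theta(\ee^{-\ta|r|}) &&\text{if she does not dissent},\\
 \sign(r)\log\frac{\tilde d_+(|r|)}{\tilde d_-(|r|)}
   &=-r+O(1) &&\text{if she dissents}.
\end{aligned}
\end{equation}

\paragraph{Modules.}
A \emph{module} is a finite network, and its \emph{output} is the action of
its last agent. It is run at \emph{offset} $\rho\ge0$ if its agents have
prior log-odds $\rho$. We then include $\rho$ in their social log-likelihood
ratios. Disjoint modules are independent given the state, under both $\BP$
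and $\tP$. When we combine modules, we always use disjoint copies run at the
same offset.

\paragraph{Scenarios.}
Until the end of Appendix~\ref{app:sources}, fix a nonempty compact set
$K\subset(0,\infty)$ of which none of $\ta-1,\ta,\ta+1$ is an accumulation
point. Fix $C$ so large that the beta signal is $(\alpha,C)$-regular for
every $\alpha\in K$. Call $F$ \emph{admissible} if it is $(\alpha,C)$-regular
for some $\alpha\in K$. By \eqref{eq:reg}, the probability of dissent tends
to zero as $|r|\to\infty$, uniformly over admissible $F$.

A \emph{scenario} is a point $z=(\alpha,\theta)$ of the compact space
$Z=K\times\{-1,+1\}$. A family of events indexed by $w$ is \emph{typical at
$z$} if its $\BP_\theta$-probability tends to one as $w\to\infty$, uniformly
over admissible $F$ with exponent in some neighborhood of $\alpha$. For
$\sigma=\pm1$, let
\[
 \beta(z,\sigma)=\begin{cases}\alpha+1&\text{if }\sigma=\theta,\\
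                              \alpha&\text{if }\sigma\ne\theta.\end{cases}
\]
This is the true exponent of dissent from a belief of sign $\sigma$.

\begin{definition}
Fix an offset. A \emph{source} $X$ is a family of modules, with outputs $X_w$
indexed by all large real $w$, such that
\[
 \tP_\theta(X_w\ne\theta)=\ee^{-w+o(w)}\qquad\text{for both }\theta .
\]
We write $X(z)=\sigma$, and call $X$ \emph{decisive} at $z$, if
$\{X_w=\sigma\}$ is typical at $z$. In that case we put
$\beta_X(z)=\beta(z,X(z))$.
\end{definition}

The perceived log-likelihood ratio of the event $X_w=\pm1$ is $\pm w+o(w)$.
The set of scenarios at which $X(z)=\sigma$ is open in $Z$.

\section{Polls}\label{app:polls}

A \emph{committee} is a finite network with a designated set of
\emph{members}. For a profile $y$ of the members' actions, let $R(y)$ be the
social log-likelihood ratio of an agent who observes exactly $y$. The
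\emph{poll} of size $N$ is the module obtained by adding $N$
\emph{respondents}, who each observe exactly the members, and a
\emph{pollster}, who observes exactly the respondents. We allow the empty
committee, which has one profile, with $R=\rho$.

Fix a sign $\sigma$. For a state $\tau$, let $f_\tau(y)\in(0,1)$ be the
perceived probability that a respondent chooses $-\sigma$, given $\tau$ and
$y$. Put
\[
 I_\tau(x)=\min_y\KL\big(x\,\|\,f_\tau(y)\big),\qquad
 \KL(x\|f)=x\log\frac xf+(1-x)\log\frac{1-x}{1-f}.
\]
The perceived law of the number of respondents choosing $-\sigma$ is a finite
mixture of binomials, with positive weights. So in state $\tau$ a share
$x\in\{0,1/N,\ldots,1\}$ has perceived probability
$\ee^{-NI_\tau(x)+O(\log N)}$, and the pollster's social log-likelihood ratio
is
\begin{equation}\label{eq:poll}
 N\big(I_{-1}(x)-I_{+1}(x)\big)+O(1).
\end{equation}
For a fixed committee and offset, both error terms are uniform in $x$.

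\begin{lemma}\label{lem:poll}
Fix a committee and an offset, and let $N\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $f_{+1}(y)\ne f_{-1}(y')$ for all $y,y'$, there is $c>0$ such that
the pollster's perceived error probability is $\ee^{-cN+o(N)}$ in each state.
\item Suppose $I_\tau<I_{-\tau}$ on a compact set $J\subset(0,1)$. Condition
on a state and a profile under which respondents choose $-\sigma$ with true
probability $p\in J$. Then the output is $\tau$ with probability tending to
one, uniformly over such $p$ and admissible $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $c=\min_{x\in[0,1]}\max\{I_{+1}(x),I_{-1}(x)\}$, attained at $x^*$.
The two functions have no common zero, so $c>0$. The rule that picks a state
with the smaller $I_\tau(x)$ has perceived error probability at most
$\ee^{-cN+o(N)}$ in each state. The pollster is optimal for a fixed prior of
full support, so the same bound holds for her.

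We claim that $I_{+1}(x^*)=I_{-1}(x^*)$. Otherwise $x^*$ is a local minimum
of the larger function $I_\tau$. It is then a local minimum of the convex
function $\KL(\cdot\|f_\tau(y))$, for any $y$ attaining $I_\tau(x^*)$. This
forces $c=I_\tau(x^*)=0$, a contradiction.

Now take feasible shares $x_N\to x^*$. In each state they have perceived
probability $\ee^{-cN+o(N)}$, and they give the pollster a ratio $r=o(N)$ by
\eqref{eq:poll}. She then takes either action with perceived probability at
least $\tilde d_+(|r|)=\ee^{-o(N)}$. This is the matching lower bound.

(ii) The difference $I_{-\tau}-I_\tau$ is bounded below by a positive
constant on a neighborhood of $J$. By Chebyshev's inequality, the share lies
in this neighborhood with probability tending to one uniformly. There
\eqref{eq:poll} has sign $\tau$ and size of order $N$, so the pollster's
probability of dissent tends to zero uniformly.
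\end{proof}

A \emph{scaled committee} is a family of committees indexed by $w$, with a
fixed number of members, that has the following two properties. First, for
each profile,
\[
 R_w(y)/w\to\lambda(y)\ne0,\qquad\text{with }\lambda(-y)=-\lambda(y).
\]
Second, writing $\Lambda$ for the set of values $|\lambda(y)|$, the sets
$\ta\Lambda$ and $(\ta+1)\Lambda$ are disjoint. We call their elements
\emph{reversing marks} and \emph{confirming marks}, respectively. For $b>0$,
put $\chi(b)=-1$ if the least mark in $[b,\infty)$ exists and is reversing,
and $\chi(b)=+1$ otherwise.

\begin{lemma}[Rounding]\label{lem:round}
Fix an offset, a scaled committee and scenarios $z_1,z_2$. Suppose the
profile $y_i$ is typical at $z_i$, and put
\[
 \sigma_i=\sign\lambda(y_i),\qquad\beta_i=\beta(z_i,\sigma_i),\qquad
 b_i=\beta_i|\lambda(y_i)| .
\]
Suppose that for each $i$, either $b_i$ is not a mark or
$\beta_i\in\{\ta,\ta+1\}$. Then there is a source $Y$ with
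$Y(z_i)=\chi(b_i)\sigma_i$ for $i=1,2$.
\end{lemma}

\begin{proof}
Fix $i$ and drop it from the notation. If $\lambda(y')$ has sign $\sigma$,
then
\begin{equation}\label{eq:pred}
 f_\sigma(y')=\ee^{-(\ta+1)|\lambda(y')|w+o(w)},\qquad
 f_{-\sigma}(y')=\ee^{-\ta|\lambda(y')|w+o(w)} .
\end{equation}
Thus confirming marks belong to the state $\sigma$ and reversing marks to
$-\sigma$, and every mark occurs in \eqref{eq:pred}. If $\lambda(y')$ has
sign $-\sigma$, the same estimates hold for $1-f_{-\sigma}(y')$ and
$1-f_\sigma(y')$, respectively. The two kinds of marks are disjoint, so
Lemma~\ref{lem:poll}(i) applies for large $w$, with some constant $c_w>0$.

Let $R=|R_w(y)|$. If $b$ is not a mark, choose $\varepsilon\in(0,\beta)$ so
that no mark is within $2\varepsilon|\lambda(y)|$ of $b$. Otherwise
$\beta\in\{\ta,\ta+1\}$, so $z$ is isolated in $Z$, and we put
$\varepsilon=0$. In both cases, for admissible $F$ with exponent near that of
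$z$, the respondents' true rate of dissent given $y$ lies in
\[
 J_w=\big[C^{-1}\ee^{-(\beta+\varepsilon)R},\;
          C\ee^{-(\beta-\varepsilon)R}\big].
\]
We claim that for all large $w$,
\begin{equation}\label{eq:claim}
 I_{\chi(b)\sigma}<I_{-\chi(b)\sigma}\quad\text{on }J_w .
\end{equation}

Write $p\in J_w$ as $\ee^{-b'w}$, so that
$|b'-b|\le\varepsilon|\lambda(y)|+o(1)$. Predictions $f$ that tend to one
have $\KL(p\|f)\to\infty$ and can be ignored. For the others we use
\[
 \KL(p\|f)=p\log(p/f)+(f-p)(1+o(1))\qquad\text{as }p,f\to0 .
\]
For a prediction $f$ with mark $m\ne b$ this gives, uniformly on $J_w$,
\[
 \KL(p\|f)=\begin{cases}
   (m-b'+o(1))\,wp&\text{if }m>b,\\
   (1+o(1))f,\text{ where }f/(wp)\to\infty,&\text{if }m<b .
 \end{cases}
\]
There are three cases. If $b$ is not a mark and some mark exceeds it, the
least such mark gives the smallest divergence. If all marks are below $b$,
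the largest does, and the largest mark is confirming. If $b$ is a mark, then
$\beta\in\{\ta,\ta+1\}$, and the prediction $f_{\chi(b)\sigma}(y)$ at the
typical profile is of order $\ee^{-\beta R}$, as is $p$. Its divergence is
$O(p)$, while no prediction of the other state has mark $b$, so their
divergences are at least of order $wp$. This proves \eqref{eq:claim}.

It remains to choose the size of the poll. For each large integer $w$,
Lemma~\ref{lem:poll} gives $v_w$ such that, for all $v\ge v_w$, the poll of
size $\lceil v/c_w\rceil$ has two properties. Its perceived error
probabilities lie between $\ee^{-v(1+1/w)}$ and $\ee^{-v(1-1/w)}$. And for
$i=1,2$, given $y_i$, its output is $\chi(b_i)\sigma_i$ with true probability
at least $1-1/w$, uniformly on a neighborhood of $z_i$ that does not depend
on $w$. We may take $v_w$ strictly increasing to infinity. Let $Y_v$ be the
output of this poll for $v_w\le v<v_{w+1}$. Since $w\to\infty$ as
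$v\to\infty$, and $y_i$ is typical at $z_i$, the family $Y$ is the required
source.
\end{proof}

\begin{lemma}\label{lem:base}
There is $\bar\rho(K,C)$ such that at every offset $\rho\ge\bar\rho(K,C)$
some source is decisive at all scenarios.
\end{lemma}

\begin{proof}
Use the empty committee and $\sigma=+1$. The predictions are
$\tilde d_+(\rho)$ and $\tilde d_-(\rho)$. They have the form
\eqref{eq:pred} with $w=R=\rho$ and $\Lambda=\{1\}$. For any scenario $z$,
the number $b=\beta(z,+1)$ is a mark only if it lies in $\{\ta,\ta+1\}$. So
the computation that proves \eqref{eq:claim} applies, on a neighborhood of
$z$ and for all large $\rho$. Finitely many of these neighborhoods cover $Z$,
which gives a common threshold $\bar\rho(K,C)$.

Fix $\rho\ge\bar\rho(K,C)$. The two predictions differ, so
Lemma~\ref{lem:poll}(i) provides $c>0$. The polls of size $\lceil v/c\rceil$,
indexed by $v$, form a source. It is decisive everywhere by
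Lemma~\ref{lem:poll}(ii).
\end{proof}

\section{Sources with Prescribed Behavior}\label{app:sources}

Fix an offset $\rho\ge\bar\rho(K,C)$.

\begin{lemma}[Negation]\label{lem:neg}
Let $X$ be decisive at $z_1,z_2$. There is a source $\bar X$ such that
$\bar X(z_i)=-X(z_i)$ if $\beta_X(z_i)\ne\ta+1$, and $\bar X(z_i)=X(z_i)$
otherwise.
\end{lemma}

\begin{proof}
Take parameters $0<\eta<\delta<1$ and an integer $M\ge2$, to be chosen. Form
a committee whose members are the last agents of three modules, with outputs
\[
 X_{(1+\delta)w/2},\qquad X_{(1-\delta)w/2},\qquad X_{\eta w},
\]
together with $M$ agents who each observe the first two outputs only. These
$M$ agents have social log-likelihood ratio $\mu w+o(w)$, with
$\mu\in\{\pm1,\pm\delta\}$. By \eqref{eq:weight}, a profile in which $j$ of
them dissent has $\lambda=(1-j)\mu\pm\eta$, where the last sign is that of
the third output. Hence
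\[
 \Lambda=\{\eta\}\cup\{k\pm\eta,\ k\delta\pm\eta:\ 1\le k<M\}.
\]
At $z_i$ it is typical for all members to choose $X(z_i)$. So
$b_i=\beta_i(1+\eta)$, where $\beta_i=\beta_X(z_i)$.

Put $u_i=\beta_i/(\ta+1)$. There are arbitrarily large $x$ for which both
$u_1x$ and $u_2x$ have fractional part in $(0,1/(\ta+1))$. Indeed, a small
$x_0>0$ has this property. By Dirichlet's approximation theorem we can add to
it an arbitrarily large integer $n$ for which $u_1n$ and $u_2n$ are as close
to integers as we wish. Let $\delta=1/x$. Then the interval
\[
 [\beta_i,\ \beta_i+\ta\delta]
\]
contains no multiple of $(\ta+1)\delta$. Taking $x$ large, it also contains
no multiple of $\ta+1$, except possibly $\beta_i$ itself. Next choose $M$
with $\ta(M-1)\delta>2\max_i\beta_i$.

Finally let $\eta$ be small. Marks are affine in $\eta$, with slope $\pm\ta$
if reversing and $\pm(\ta+1)$ if confirming, while $b_i$ has slope $\beta_i$.
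So for all small $\eta>0$ the two kinds of marks are disjoint, and $b_i$ is
not a mark unless $\beta_i\in\{\ta,\ta+1\}$. Thus Lemma~\ref{lem:round}
applies, and it remains to compute $\chi(b_i)$.

If $\beta_i=\ta+1$, then $b_i$ is a confirming mark and $\chi(b_i)=+1$.
Suppose $\beta_i\ne\ta+1$. The interval $[b_i,b_i+\ta\delta]$ contains one of
the reversing marks $\ta(k\delta+\eta)$, $0\le k<M$. For small $\eta$, the
only confirming marks it could contain are $(\ta+1)(k\pm\eta)$ with
$\beta_i=(\ta+1)k$. In that case $k\ge2$, so these marks are below
$b_i=(\ta+1)(k+k\eta)$. Hence $\chi(b_i)=-1$.
\end{proof}

Let $\psi:K\to\{-1,+1\}$ be locally constant, with $\psi(\ta)=+1$ if
$\ta\in K$ and $\psi(\ta+1)=-1$ if $\ta+1\in K$. Say that a source $X$
\emph{complies} at $z=(\alpha,\theta)$ if $X(z)=\psi(\alpha)\theta$.

\begin{lemma}\label{lem:pair}
For any scenarios $z_1,z_2$, some source complies at both.
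\end{lemma}

\begin{proof}
Call a scenario \emph{special} if its exponent is $\ta$ or $\ta+1$. Let $X$
be any source decisive at $z_1,z_2$; one exists by Lemma~\ref{lem:base}. At a
special $z_i$, the source $X$ complies exactly when $\beta_X(z_i)=\ta+1$. So
$\bar X$ always complies there. At a non-special $z_i$ we have
$\bar X(z_i)=-X(z_i)$. Therefore, if either scenario is special, applying
Lemma~\ref{lem:neg} once or twice gives the result.

Suppose neither is special. If $X$ complies at both or at neither, take $X$
or $\bar X$. So assume that $X$, and hence $\bar X$, complies at exactly one.
It suffices to find a source $Y$ that agrees with $X$ at one scenario and
takes the opposite value at the other, since then $Y$ or $\bar Y$ complies at
both.

The pair $(\beta_X(z),\beta_{\bar X}(z))$ has sum $2\alpha+1$ and difference
$X(z)\theta$. It thus determines whether $X$ complies, and so it differs
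between $z_1$ and $z_2$. Exchanging $X$ with $\bar X$ and relabeling if
necessary, we may assume that $\beta_i=\beta_X(z_i)$ satisfy
$\beta_1<\beta_2$. Neither equals $\ta+1$.

For any positive $\nu\ne1$ there is a two-member committee with
$\Lambda=\{1,\nu\}$ whose typical profile at $z_i$ has $\lambda=X(z_i)$. For
$\nu<1$ use $X_{(1+\nu)w/2}$ and $X_{(1-\nu)w/2}$. For $\nu>1$ use
$X_{(\nu+1)w/2}$ and $\bar X_{(\nu-1)w/2}$. The reversing marks are $\ta$ and
$\ta\nu$, the confirming marks are $\ta+1$ and $(\ta+1)\nu$, and
$b_i=\beta_i$. Lemma~\ref{lem:round} applies for all but finitely many $\nu$.

If $\beta_2\le\ta$, choose such a $\nu$ with
$\ta\nu<\beta_1<(\ta+1)\nu<\beta_2$. Then $\chi(\beta_1)=+1$ and
$\chi(\beta_2)=-1$. If $\beta_2>\ta$, choose it with $\beta_1<\ta\nu<\beta_2$
and $\ta+1\notin[\beta_1,\ta\nu]$. Then $\chi(\beta_1)=-1$, and
$\chi(\beta_2)=+1$ because both reversing marks are below $\beta_2$. In
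either case Lemma~\ref{lem:round} supplies $Y$.
\end{proof}

\begin{proposition}\label{prop:all}
There is a source $X$ such that
$\BP_\theta(X_w=\psi(\alpha)\theta)\to1$, uniformly over both states and all
admissible $F$.
\end{proposition}

\begin{proof}
Given three sources, take the module of index $w/2$ from each, and add an
agent who observes the three outputs. Her social log-likelihood ratio has the
sign of their majority and size at least $w/2-o(w)$. In each state the
majority has perceived error probability $\ee^{-w+o(w)}$. So does she: the
upper bound follows from her optimality, and the lower bound holds because
she follows the majority with conditional probability tending to one. We
obtain a source that complies wherever at least two of the three do.

For a source $X$, let $U_X\subseteq Z$ be the open set on which it complies.
By Lemma~\ref{lem:pair}, the sets $U_X\times U_X$ cover $Z\times Z$. By the
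Lebesgue number lemma, $Z$ has a finite partition into cells such that any
two cells lie in a common $U_X$.

We show by induction that any $k$ cells lie in a common $U_X$. For $k\ge3$,
omit in turn the first, second and third cell, and take a source that
complies on the remaining $k-1$. On each of the $k$ cells at least two of
these sources comply, and hence so does their majority. Thus some source
complies on all of $Z$. The convergence is uniform because $Z$ is compact.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:any}}

It suffices to prove Theorem~\ref{thm:any}, and we may assume $\ta\in\cL$.
Let $\psi=+1$ on $\cL$ and $\psi=-1$ on $\cM$. Write these sets as increasing
unions of compact sets $\cL_t$ and $\cM_t$, $t\ge1$, with $\ta\in\cL_1$.
Obtain $K_t$ from $\cL_t\cup\cM_t$ by deleting the points whose distance from
$\{\ta-1,\ta,\ta+1\}$ lies in $(0,1/t)$. Choose $C_t\ge t$ so that
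$(K_t,C_t)$ meets the requirements of Appendix~\ref{app:prelim}. The function
$\psi$ is locally constant on $K_t$. Every $F$ with exponent in $\cL\cup\cM$
is admissible for $(K_t,C_t)$ for all large $t$.

\paragraph{Stages.}
We build finite stages $t=0,1,2,\ldots$, and call the last agent of a stage
its \emph{leader}. Let $A_t$ be her action. By symmetry, her perceived error
probability is the same in both states, so the perceived log-likelihood ratio
of $A_t=\pm1$ is $\pm\rho_t$ for some $\rho_t$. We shall ensure that
\begin{equation}\label{eq:rho}
 \rho_t\ge\max\{t,\ \bar\rho(K_{t+1},C_{t+1})\}.
\end{equation}
Stage $0$ is a poll with empty committee and offset zero. By
Lemma~\ref{lem:poll}(i), it satisfies \eqref{eq:rho} if it is large enough.

Given stage $t-1$, apply Proposition~\ref{prop:all} with $K_t$, $C_t$ and
offset $\rho_{t-1}$. Stage $t$ is the resulting module of index $w$, in which
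every agent additionally observes the leader of stage $t-1$.

Given the state, the signals of stage $t$ are independent of $A_{t-1}$.
Induction over its agents shows that, given $A_{t-1}=+1$, the stage behaves
under both $\BP$ and $\tP$ exactly as the module at offset $\rho_{t-1}$.
Given $A_{t-1}=-1$, it behaves in the same way with the labels of states and
actions exchanged. The event $A_t=\psi(\alpha)\theta$ is invariant under this
exchange. So we can take $w$ large enough that \eqref{eq:rho} holds and
\[
 \BP\big(A_t\ne\psi(\alpha)\theta\big)\le2^{-t}
\]
for all $F$ admissible for $(K_t,C_t)$. By the Borel--Cantelli lemma, for
every $F$ with exponent in $\cL\cup\cM$, almost surely
$A_t=\psi(\alpha)\theta$ for all large $t$.

\paragraph{Audiences.}
Let $s_t$ be the number of agents in stage $t$. Between stages $t$ and $t+1$,
insert an audience of $(t+1)(s_0+\cdots+s_{t+1})$ agents. They observe only
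the leader of stage $t$, and nobody observes them, so the stages are
unaffected. Every agent after the leader of stage $t$ observes that leader or
a later one. Hence the network has expanding observations.

The agents in the stages have density zero. A member $n$ of audience $t$
departs from $A_t$ only if $|\log(q_n/(1-q_n))|\ge\rho_t$. Since
$\rho_t\to\infty$, the strong law of large numbers shows that, for every
fixed $r$, the upper density of such members is almost surely at most
$\BP_\theta(|\log(q_1/(1-q_1))|\ge r)$. Letting $r\to\infty$, their density
is zero. The share of agents who choose $\psi(\alpha)\theta$ therefore tends
to one almost surely. \qed

\section{Proof of Theorem~\ref{thm:trans}}

By symmetry we condition on $\theta=h$. From \eqref{eq:reg} and
\eqref{eq:weight}, as $r\to+\infty$,
\begin{equation}\label{eq:D}
 D(r)=\Theta(\ee^{-\ta r})-\Theta(r\ee^{-(\alpha+1)r}),\qquad
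 D(-r)=\Theta(r\ee^{-\alpha r})-\Theta(\ee^{-\ta r}).
\end{equation}

\paragraph{Part (i).}
By \eqref{eq:D}, positivity of $D$ forces $\alpha\le\ta<\alpha+1$. Let
$U(a,r)$ be the perceived log-likelihood ratio of action $a$ by an agent
known to hold $r$. Put $\varphi_\gamma(r)=\BE_h[\ee^{-\gamma U(a,r)}]$, a
continuous function of $r$. There are $c_1,c_2>0$ such that for
$\gamma\in(0,1]$ and large $r$,
\begin{align*}
 \varphi_\gamma(r)&\le1-c_1\gamma\ee^{-\ta r}
                      +c_2\ee^{-(\alpha+1-\gamma)r},\\
 \varphi_\gamma(-r)&\le1-c_1\ee^{-\alpha r}+c_2\gamma\ee^{-\ta r}
                      +c_2\ee^{-(\alpha+\gamma)r}.
\end{align*}
Fix a positive $\gamma_0<\min\{\alpha+1-\ta,\,c_1/c_2\}$. Then
$\varphi_{\gamma_0}<1$ outside a compact interval. By Jensen's inequality,
$\varphi_\gamma<1$ outside the same interval for all
$\gamma\in(0,\gamma_0]$. On the interval,
$\varphi_\gamma=1-\gamma D+O(\gamma^2)$ uniformly, and $D$ has a positive
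minimum. So we can fix $\gamma>0$ with $\varphi_\gamma<1$ and
$\varphi_{2\gamma}<1$ everywhere.

Call a finite set $S$ of agents \emph{closed} if $B_k\subseteq S$ for all
$k\in S$. Its actions are functions of its signals, and their perceived
log-likelihood ratio is $\sum_{k\in S}U(a_k,\tilde r_k)$. Put
\[
 V_S=\exp\Big(-\gamma\sum_{k\in S}U(a_k,\tilde r_k)\Big).
\]
If $S$ is closed, $n\notin S$ and $B_n\subseteq S$, then
$\BE_h[V_{S\cup\{n\}}]=\BE_h[V_S\,\varphi_\gamma(\tilde r_n)]$. The analogous
identity holds for $V^2$ with $\varphi_{2\gamma}$. Adding agents in
increasing order, we see that $\BE_h[V_S]$ is nonincreasing under inclusion
of closed sets, and that $\BE_h[V_S^2]\le1$.

By transitivity each $B_n$ is closed, and $V_{B_n}=\ee^{-\gamma\tilde r_n}$.
Let $m_n=\BE_h[V_{B_n}]\le1$. For $k\in B_n$, the closed set $B_k\cup\{k\}$
is contained in $B_n$, so
\begin{equation}\label{eq:improve}
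 m_n\le m_k-\BE_h\big[V_{B_k}\big(1-\varphi_\gamma(\tilde r_k)\big)\big].
\end{equation}
Suppose $m_k\ge\varepsilon$. The events $V_{B_k}<\varepsilon/4$ and
$V_{B_k}>4/\varepsilon$ each contribute at most $\varepsilon/4$ to $m_k$, the
latter by the second moment bound. On the remaining event, $\tilde r_k$ lies
in a compact interval determined by $\varepsilon$, where $1-\varphi_\gamma$
has a positive minimum. So the decrement in \eqref{eq:improve} is at least
some $\kappa(\varepsilon)>0$.

It follows that if $m_n\ge\varepsilon$, then every chain of observations
ending at $n$ has at most $1/\kappa(\varepsilon)$ links. With expanding
observations, the length of the longest such chain tends to infinity with
$n$. Hence $m_n\to0$. Thus $\tilde r_n\to+\infty$ in probability, and
$\BP_h(a_n=h)\to1$.

\paragraph{Part (ii).}
If $\ta<\alpha$, Proposition~1 of ABMPT shows that on the complete network,
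with positive probability, all but finitely many agents are wrong. If
$\ta\ge\alpha+1$, then \eqref{eq:D} gives $\bar r>0$ with $D<0$ on
$[\bar r,\infty)$. Arrange the agents in finite generations, each observing
exactly the earlier generations. This network is transitive and has expanding
observations.

The common social log-likelihood ratio $R_t$ of generation $t$ takes finitely
many values. By the law of large numbers, we can choose the size of this
generation so that $\BP_h(R_{t+1}<\bar r\mid R_t=r)\ge1/2$ for each possible
$r\ge\bar r$. Then at least one of $\BP_h(R_t<\bar r)$ and
$\BP_h(R_{t+1}<\bar r)$ is at least $1/3$. So infinitely many agents err with
probability at least $d_+(\bar r)/3$. \qed

\section{Proofs of Propositions~\ref{prop:noherd} and~\ref{prop:beta}}

\begin{proof}[Proof of Proposition~\ref{prop:noherd}]
Condition on $\theta=h$, and fix an action sequence that is eventually
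$\ell$. Along it, the cutoffs $x_n=1/(1+\ee^{\tilde r_n})$ are deterministic.
Its perceived probability is a product of positive factors, which eventually
equal $\tF_h(x_n)$. This product is zero, by the theorem of \citet{ADLO}
applied to $\tP$. Hence $\sum_n(1-\tF_h(x_n))=\infty$.

Since $\alpha\le\ta$, there is $c>0$ such that for all $x$,
\[
 1-F_h(x)=F_\ell(1-x)\ge c\,\tF_\ell(1-x)=c\big(1-\tF_h(x)\big).
\]
So $\sum_n(1-F_h(x_n))=\infty$, and the sequence has true probability zero.
There are only countably many such sequences.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:beta}]
The measure $\dd F$ is proportional to $g\,\dd\tF$, where
$g(q)=(4q(1-q))^{\alpha-\ta}$. The function $g$ is nondecreasing in
$|q-1/2|$, and $1\le g(q)\le(4q(1-q))^{-1/2}$. Fix a cutoff $x$, and put
$p=F_h(x)$, $u=\tF_h(x)$ and $v=\tF_\ell(x)$, so that $0<u<v<1$. Then
\[
 D=(1-p)\log\frac{1-u}{1-v}-p\log\frac vu .
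\]
This is decreasing in $p$, and equals $\KL(u\|v)>0$ at $p=u$.

Suppose $x\ge1/2$, and write $q^*=\max\{q,1-q\}$. By symmetry,
$1-p=\int q^*\mathbf 1_{\{q^*>x\}}\,\dd F$, and $1-u$ is the same integral
against $\tF$. Both the integrand and $g$ are nondecreasing in $q^*$. So
Chebyshev's correlation inequality gives $p\le u$, and $D>0$.

Suppose $x<1/2$. For $q\le1/2$ we have
$2qg(q)\le\sqrt{q/(1-q)}\le\sqrt{2q}\sqrt{2(1-q)}$. The Cauchy--Schwarz
inequality and the bound $g\ge1$ then give
\[
 \frac p{1-p}=\frac{\int_0^x2qg\,\dd\tF}{\int_x^12qg\,\dd\tF}
 \le\frac{\sqrt{uv}}{1-u}.
\]
The geometric mean is at most the logarithmic mean, that is,
$\sqrt{uv}\log(v/u)\le v-u$. Therefore
\[
 \frac p{1-p}\log\frac vu\le\frac{v-u}{1-u}<\log\frac{1-u}{1-v},
\]
and again $D>0$.
\end{proof}

\end{document}
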